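# The Price of a Short Window: A Memory Lower Bound for Stochastic Pseudo-Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-zeroth-order methods minimize $F(x)=\mathbb E_z\,g(h(x;z))$ using outputs of the model $h$ and gradients of the loss $g$. The PseuZO algorithm averages Jacobian estimates, and truncates the average to a sliding window to save memory. For effective dimension $d$ and noise level $\sigma\ge\epsilon$, its proven rate is $O(dL\Delta\sigma^2\epsilon^{-4})$ forward passes, the same as without averaging. We construct smooth nonconvex problems, with a linear model of $d$ parameters and $m\ge d$ outputs, on which averaging the whole Jacobian needs only $O(d\sigma^2\epsilon^{-2})$ passes. On the same problems, every randomized algorithm with $S\le c\,md$ bits of memory needs
$$
\Omega\!\left(\frac{dL\Delta\sigma^2}{\epsilon^4}\,\min\Big\{1,\frac{m^3}{S^2}\Big\}\right)
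$$
passes. The loss is a first-order black box that may be called polynomially often at no charge, and $d$ must exceed $L\Delta/\epsilon^2$ by a polylogarithmic factor. Hence no window shorter than $\min\{\sqrt m,d\}$, up to the word length, improves the worst-case rate by more than a constant. For a square Jacobian, any larger improvement requires $\Omega(d^{3/2})$ bits.

## 1 Introduction

Zeroth-order methods such as MeZO [2] train a model without backpropagation, but they keep only one number from each forward pass. Yue, Yang, Xiao and Lin [1] propose to keep the whole output. Their algorithm PseuZO solves
$$
\min_{x\in\mathbb R^d}F(x)=\mathbb E_z\,g(h(x;z)),\qquad h(x;z)\in\mathbb R^m, \tag{1}
$$
by estimating the Jacobian of $h$ and applying its transpose to the exact gradient of $g$. An old Jacobian estimate can remain useful after the loss gradient has changed, so the estimates can be averaged.

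The algorithm has two forms. The matrix form stores an $m\times d$ average, and the practical form stores only the last $W$ output differences. The convergence theorem [1, Theorem 4] gives $O(\max\{\alpha_1L\epsilon^{-2},\alpha_1L\sigma^2\epsilon^{-4}\})$ evaluations, where $\alpha_1L$ bounds the Hessian trace. This bound shows no gain from averaging. The authors close by suggesting that the window be compressed further.

We ask how much averaging can improve the rate, and how much memory the improvement takes. We use linear models, where no Jacobian estimate ever becomes stale. Write $T=L\Delta/\epsilon^2$, where $\Delta$ is the initial gap. Our results assume $m\ge d$, $\sigma\ge\epsilon$, a black-box loss, and $d\ge CT\log^2(QT)$, where $Q$ bounds the total number of oracle calls.

Our contributions are as follows.

1. We construct problems on which full Jacobian averaging improves the rate by the factor $T$, to $O(d\sigma^2/\epsilon^2)$ forward passes.
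2. We prove that, on these problems, an algorithm with $S\le c\,md$ bits gains at most a factor $O(1+S^2/m^3)$. It may choose real-valued queries adaptively and compress the outputs in any way.
3. We deduce that the rate in [1] is optimal in all its parameters for memory up to $c\min\{m^{3/2},md\}$. For $d^2\le m\le e^d$ and $\sigma/\epsilon\le e^d$, this memory threshold is sharp up to a constant.

## 2 Related work

**Lower bounds for stationary points.** Hidden chains give the first-order lower bounds of [4, 5]. Joint bounds in dimension and accuracy for scalar function values appear in [6, 7]. In particular, Xia and Yuan [7] prove an $\Omega(d\epsilon^{-4})$ bound for smooth stochastic problems. These bounds hold with unlimited memory, so they do not describe problems on which a stored Jacobian helps. Our instance shares its layout with [7]: a hidden chain advances only after a fresh direction has been located in a separate workspace.

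**Memory lower bounds.** Memory–query tradeoffs are known for nonsmooth convex optimization and feasibility problems [8, 9, 10]. Memory–sample tradeoffs are known for regression on random measurements [11, 12]. Here the objective is smooth, the algorithm chooses its measurements, and the lower bound matches the rate of a low-memory method over a polynomial range of memory sizes.

**Transpose-free computation and data structures.** The works [13, 14] study access to a matrix through forward products only. Our main lemma adds a bounded amount of stored information about the matrix, as in systematic data structures [15, 16]. The usual encoding argument for such problems bounds the product of memory and query cost. For a square Jacobian it would leave room for a speedup of $S/d$, whereas we exclude any growing speedup up to $S=d^{3/2}$.

We borrow two ideas: grouping inputs by the probes they cause, from cell sampling [17], and removing advice through high moments [18, 19]. The additional step is specific to noisy measurements. Their information budget splits across column blocks, and within a narrow block all adaptive strategies reduce to a small number of nonadaptive ones.

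## 3 Memory-limited pseudo-zeroth-order framework

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

### 3.1 Problems and algorithms

**Assumption 1.** The model is $h(x;z)=(J+D_z)x$ with $\mathbb ED_z=0$. The loss $g$ is smooth, $\|\nabla^2F\|_{\rm op}\le L$ everywhere, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** For every $x$, with $e=\nabla g(h(x;z))$,
$$
\mathbb E\|(J+D_z)^\top e-\nabla F(x)\|^2\le\sigma^2,\qquad \mathbb E\|D_z^\top e\|^2\le\sigma^2 .
$$

These imply Assumptions 2 and 3 of [1] with $\alpha_1=d$. We do not ask $g$ to be nonnegative or globally Lipschitz. The analysis in [1] needs only a lower bound on $F$, and it uses Lipschitz continuity only for the finite-difference error, which is zero for a linear model.

With zero momentum, the PseuZO estimator is $\xi\xi^\top(J+D_z)^\top e$ for a Gaussian $\xi$. It is unbiased, with second moment at most $(d+2)(\|\nabla F\|^2+\sigma^2)$. For $\sigma\ge\epsilon$, the resulting number of passes [1, 3] is
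$$
O\big(dL\Delta\sigma^2/\epsilon^4\big). \tag{2}
$$

**Definition 3.** An *$(S,Q,N)$-algorithm* has a state of $S$ bits, initially fixed, and free access to a step counter and an infinite random string. As a function of these, it either stops and outputs a point, or makes one of two calls.

- A *forward pass* at $x,x'\in\mathbb R^d$ returns $h(x;z)$ and $h(x';z)$ for a fresh sample $z$.
- A *loss call* at any $o\in\mathbb R^m$ returns $g(o)$ and $\nabla g(o)$.

The next state is an arbitrary measurable function of the same data and the exact answer. The algorithm always stops within $Q$ calls, of which at most $N$ are forward passes. It *solves* an instance if its output satisfies $\|\nabla F\|\le\epsilon$ with probability at least $1/2$.

### 3.2 The hard instances

Let $n=\lfloor d/2048\rfloor$ and $M=m-2n$. The model uses two parameter blocks $w,p\in\mathbb R^n$ and ignores the remaining parameters:
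$$
h(w,p;Z)=\big(w,\;p,\;n^{-1/2}(A+\nu Z)p\big). \tag{3}
$$
The sample $Z$ is an $M\times n$ standard Gaussian matrix. For a number of stages $K\le n/2$, draw independently:

- an $M\times n$ standard Gaussian matrix $A$;
- uniform unit vectors $v_1,\dots,v_K\in\mathbb R^M$;
- a uniform orthonormal family $a_1,\dots,a_K\in\mathbb R^n$.

Put $u_j=n^{-1/2}A^\top v_j$ and $t_j=\langle a_j,w\rangle$. In stage $j$ the loss reveals $v_j$. It reveals the next chain direction $a_j$ only when $p$ is close to $u_j$. Each stage therefore asks for one transposed product with the same matrix $A$.

Fix smooth functions on $\mathbb R$ with the following properties.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and $|\chi'|\le2$.
- $\Lambda(0)=0$ and $0\le\Lambda'\le1$. Also $\Lambda'=0$ on $[-1,1]\cup[4,\infty)$ and $\Lambda'=1$ on $(-\infty,-2]\cup[2,3]$.
- $\phi$ is nondecreasing, constant outside $[-4,4]$, bounded by $3$ in absolute value, and equal to the identity on $[-2,2]$.

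Let $\rho\in(0,1)$ be the universal constant of Lemma 9. Set $\eta=\rho^2/32$, $R=8\sqrt K$, $\theta(t)=\chi(t-1)$, and
$$
\omega_j(t)=\theta(t_j)\prod_{i<j}(1-\theta(t_i)),\qquad
\beta(p)=\chi\Big(\frac{\|p\|}{11}\Big),\qquad
\gamma_j(p)=\chi\Big(\frac{2\|p-u_j\|}{\rho}\Big).
$$
The weights $\omega_j$ select the first unfinished stage. Define
$$
\Phi(t,p,y)=181\sum_{i=1}^K\Lambda(t_i)+\sum_{j=1}^K\omega_j(t)\big[\beta(p)\langle v_j,y\rangle+\eta\gamma_j(p)\phi(t_j)\big],
$$
$$
g(w,p,y)=\tfrac12\|p\|^2+\Psi(\|w\|)-\chi\Big(\frac{\|w\|}{2R}\Big)\Phi(t,p,y). \tag{4}
$$
Here $\Psi(r)=C_*R\int_0^r(1-\chi(s/R))\,ds$ for a large universal constant $C_*$.

Call a draw *regular* if $\max_j\|u_j\|\le2$ and $\|A\|_F^2\le4Mn$. For large $n$ this has probability at least $0.9$. The family $\mathcal H$ consists of the regular draws, rescaled as in Appendix A.

### 3.3 Memory and the number of forward passes

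**Theorem 4 (Informal).** *Suppose $\sigma\ge\epsilon$, $T\ge C$ and $m\ge d\ge CT\log^2(QT)$. With about $md$ bits, $O(d\sigma^2/\epsilon^2)$ passes solve every instance in $\mathcal H$. With $S\le c\,md$ bits and at most $Q$ calls, solving every instance takes*
$$
\Omega\!\left(\frac{dL\Delta\sigma^2}{\epsilon^4}\min\Big\{1,\frac{m^3}{S^2}\Big\}\right)
$$
*passes.*

Appendix A gives the formal statement and the proof.

**Remark 5.** The exponent $3/2$ arises as follows. If a stage uses fewer than $cd\nu^2$ passes, then a typical block of $\ell$ columns is measured with only constant average precision. All adaptive measurements of that block can be simulated from one of $2^{O(\ell^2)}$ fixed noisy views of it.

When $\ell^2\le cm$, the choice of view carries too little information to single out $v_j\in\mathbb R^m$. One view must then serve $\Omega(m)$ linearly independent vectors $v$. This requires $\Omega(m\ell)$ stored bits, and we take $\ell\approx\sqrt m$.

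### 3.4 Consequences for the sliding window

With a window of length $W\ge1$ and $b$-bit numbers, sliding-window PseuZO uses $S=O(Wmb)$ bits.

**Corollary 6.** *Under the conditions of Theorem 4, suppose $Wb\le c\min\{\sqrt m,d\}$. Every algorithm that stores $O(Wm)$ numbers of $b$ bits needs $\Omega(dL\Delta\sigma^2/\epsilon^4)$ passes to solve all of $\mathcal H$.*

This matches (2). It covers every momentum schedule, every choice of perturbations, and every compression of the outputs that fits in the same space. Adding unused parameters changes neither the proof nor the Hessian trace, so $d$ may be read as the effective dimension $\alpha_1$.

## 4 Conclusion

Jacobian averaging can reduce the number of forward passes from order $\epsilon^{-4}$ to order $\epsilon^{-2}$. On our examples, none of this gain is available below $c\min\{m^{3/2},md\}$ bits.

The result is a worst-case statement about a nonconvex black-box loss. It does not address cross-entropy or the empirical gains reported in [1]. The block argument also needs noisy passes. For $m\ll d^2$, we do not determine where between $m^{3/2}$ and $md$ bits a speedup first appears.

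## A Formal statement and proof of Theorem 4

**Theorem 7 (Formal version of Theorem 4).** *There are universal constants $c,C>0$ with the following property. Let $\sigma\ge\epsilon>0$, $T=L\Delta/\epsilon^2\ge C$ and $m\ge d\ge CT$. There is a family $\mathcal H$ of instances satisfying Assumptions 1 and 2 such that:*

*(i) If $1\le S\le c\,md$ and $d\ge CT\log^2(QT)$, every $(S,Q,N)$-algorithm that solves all instances in $\mathcal H$ has*
$$
N\ge c\,\frac{dL\Delta\sigma^2}{\epsilon^4}\min\Big\{1,\frac{m^3}{S^2}\Big\}.
$$

*(ii) Some algorithm with $S\le Cm(d+\log(m\sigma/\epsilon))$ and $N\le Q\le Cd\sigma^2/\epsilon^2$ solves all instances in $\mathcal H$.*

We use three standard facts.

- **(F1)** For a uniform unit vector $a\in\mathbb R^D$ and fixed $w$, $\Pr(|\langle a,w\rangle|\ge1)\le2e^{-D/(2\|w\|^2)}$.
- **(F2)** For a uniform unit vector $v\in\mathbb R^M$ and a subspace $E$ with $\dim E\le M/2$, $\Pr(\operatorname{dist}(v,E)<1/2)\le2^{-M/16}$ [20, Lemma 2.2].
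- **(F3)** An $a\times b$ matrix with independent centered entries of subgaussian norm at most $1$ has operator norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ [21, Theorem 4.4.5].

The proof also uses two lemmas, proved in Appendices B and C. For $\zeta_1,\dots,\zeta_K\in\mathbb R^n$, write
$$
\Xi_\zeta(w,p)=\chi\Big(\frac{\|w\|}{2R}\Big)\beta(p)\sum_j\omega_j(t)\langle\zeta_j,p\rangle .
$$

**Lemma 8.** *For every regular draw, the instance (3)–(4) satisfies the following.*

*(a) $\|\nabla^2F\|_{\rm op}\le C$ and $F(0)-\inf F\le CK$.*

*(b) $\|\nabla F(w,p)\|\ge\eta/3$ whenever $\|w\|\ge2R$ or $t_K<2$.*

*(c) $\|\nabla\Xi_\zeta\|\le C\max_j\|\zeta_j\|$, and both expectations in Assumption 2 are at most $C\nu^2$.*

A *measurement* of $A$ at $\xi\in\mathbb R^n$ returns $A\xi+\zeta$ with fresh $\zeta\sim N(0,I_M)$, and costs $\|\xi\|^2$. A *procedure of cost $\tau$* receives a unit vector $v\in\mathbb R^M$, makes a bounded number of adaptive measurements of total cost at most $\tau$, and returns a list of points in $\mathbb R^n$. Its memory is unrestricted.

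**Lemma 9.** *There is a universal $\rho\in(0,1)$ with the following property. For integers $1\le\ell\le n\le M/1024$, put*
$$
\kappa=\min\{\ell,\lfloor M/(128\ell)\rfloor\},\qquad \tau=\kappa\lfloor n/\ell\rfloor/3 .
$$
*Let $A=A_0+P_{E^\perp}A_1$, where $A_0$ is fixed, $A_1$ is standard Gaussian, and $P_{E^\perp}$ projects off a fixed subspace with $\dim E\le M/4$. Consider at most $2^{3M\ell}$ procedures of cost $\tau$, indexed by $s$, with lists of length at most $2^\ell$. Let $\pi_s(A)$ be the probability, over uniform $v$ and the noise, that procedure $s$ lists a point within $\rho\sqrt n$ of $A^\top v$. Then*
$$
\mathbb E\max_s\pi_s(A)\le3n\,2^{-\ell}.
$$

*Proof of Theorem 7.* Keep $h$ and replace $g$ by $\lambda g(\cdot/\mu)$. Since $h$ is linear, $F$ becomes $\lambda F(\cdot/\mu)$. Choose $\lambda/\mu=6\epsilon/\eta$ and $\lambda/\mu^2=L/C$, so that $\lambda=O(\epsilon^2/L)$. By Lemma 8, Assumptions 1 and 2 hold with $K=\lfloor cT\rfloor$ and $\nu=c\sigma/\epsilon$. Every point covered by Lemma 8(b) now has gradient norm at least $2\epsilon$. This defines $\mathcal H$.

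We prove (i) in the unscaled coordinates. Part (ii) is proved in Appendix D.

**An idealized run.** Let $g_j$ be (4) with $t_j,\dots,t_K$ replaced by zero. Since $\theta(0)=1$ and $\phi(0)=0$, the function $g_j$ depends only on $a_{<j}$, $u_{<j}$ and $v_{\le j}$. It agrees with $g$ near $(w,p,y)$ if $\|w\|>4R$, and also if
$$
|t_i|<1\ \text{ for all } i\ge j\qquad\text{and}\qquad\|p-u_j\|>\rho. \tag{5}
$$

Draw the instance at random, without conditioning on regularity, and run the algorithm in stages, starting with stage $1$. Forward passes are answered truthfully. In stage $j$, a loss call with $\|p-u_j\|>\rho$ is answered using $g_j$. Any other loss call ends stage $j$ before being answered, and becomes the first call of stage $j+1$. The run halts when the algorithm stops or stage $K$ ends.

**The idealized run agrees with the real one.** Fix $i$. Up to the end of stage $i$, the idealized run uses the orthonormal family only through $a_{<i}$. Conditionally on that part of the run and on $a_{<i}$, the vector $a_i$ is uniform on the unit sphere of a space of dimension at least $n/2$.

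Apply (F1) to each loss call or output with $\|w\|\le4R$ made by then, and sum over $i$. The probability that any of them has $|t_i|\ge1$ is at most
$$
2K(Q+1)e^{-n/(4096K)}\le1/8 .
$$
Outside this event, (5) shows that the two runs agree until the idealized one halts. Moreover, an output made before stage $K$ ends has $\|w\|>4R$ or $|t_K|<1$. On a regular draw it fails, by Lemma 8(b). So a successful run must complete all $K$ stages.

**Each stage is long.** Take $c$ small enough that $S\le mn$, and set
$$
\ell=\min\big\{n,\lceil\max\{S/m,\sqrt m\}\rceil\big\}.
$$
Then $S\le m\ell$ and $\ell\ge\sqrt d\ge\log_2Q$. The pair $s=(\text{state},\text{step counter})$ takes at most $(Q+1)2^S\le2^{3M\ell}$ values. Take $\tau$ from Lemma 9 and put $k=\lfloor\tau\nu^2/2\rfloor$.

Fix $j$. Condition on the random string, the orthonormal family, $v_{<j}$ and $u_{<j}$. The matrix $A$ now has the form in Lemma 9, with $E=\operatorname{span}(v_{<j})$.

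For each $s$, define a procedure with input $v$. It runs the algorithm from $s$, answering all loss calls by $g_j$ with $v_j=v$, until the algorithm stops or requests pass number $k+1$. It lists $\sqrt n\,p$ for every loss call it sees.

To answer a pass at $p,p'$, the procedure takes an orthonormal basis of their span and measures $A$ at $q/\nu$ for each basis vector $q$. Multiplying the results by $\nu$ gives the joint law of the vectors $(A+\nu Z)q$. Each pass thus costs at most $2/\nu^2$, and the total cost is at most $\tau$.

The actual value of $s$ at the start of stage $j$ may depend on $A$. However, $v_j$ and the future samples are independent of $(A,s)$. Hence the probability that stage $j$ ends after at most $k$ passes of its own is at most $\mathbb E\max_s\pi_s(A)\le3n2^{-\ell}$. The sum over $j$ is at most $1/8$.

**Counting passes.** The algorithm succeeds on a regular draw with probability at least $0.45$, while the exceptional events have total probability at most $1/4$. Therefore $N\ge K(k+1)\ge K\tau\nu^2/2$. Finally,
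$$
\tau\ge\frac n{6\ell}\min\Big\{\ell,\frac M{256\ell}\Big\}\ge c\,d\min\Big\{1,\frac{m^3}{S^2}\Big\},
$$
because $M\ge m/2$ and $\ell\le2\max\{S/m,\sqrt m\}$. Substituting $K$ and $\nu$ proves (i). ∎

## B Proof of Lemma 9

We use two auxiliary lemmas, proved at the end of this appendix. The first is a form of a known entropy bound for Schatten classes [22].

**Lemma 10.** *For integers $1\le\kappa\le\ell$, there is a set $\mathcal N$ of at most $2^{4\kappa\ell}$ positive definite $\ell\times\ell$ matrices, each of trace at most $C\ell$, with the following property. Every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\kappa$ satisfies $\Sigma+I\preceq\Gamma$ for some $\Gamma\in\mathcal N$.*

A *$\Gamma$-view* of an $M\times\ell$ matrix $X$ is $G=X\Gamma+H$, where $H$ has independent $N(0,\Gamma)$ rows.

**Lemma 11.** *Given only $\Gamma$, a $\Gamma$-view and private randomness, one can answer adaptive measurements of $X$ with the correct law given $X$, as long as $\sum_t\xi_t\xi_t^\top+I\preceq\Gamma$.*

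*Proof of Lemma 9.* **Step 1: restrict to a block.** Choose $B=\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ columns. The cost of a run on a block is the sum of the squared norms of the corresponding parts of its measurement vectors.

In a successful run, fewer than $\tau/\kappa=B/3$ blocks have cost above $\kappa$. The successful list entry has error above $3\rho\sqrt\ell$ on fewer than $n/(9\ell)\le2B/9$ blocks. So some block has cost at most $\kappa$ and error at most $3\rho\sqrt\ell$.

Fix a block $X$ and condition on all other columns. Each procedure becomes a procedure for $X$: it adds the known contribution of the other columns to each answer and restricts its list to the block. Stop it with an empty list if its cost on the block is about to exceed $\kappa$. Let $\pi'_s(X)$ be the probability that it lists a point within $3\rho\sqrt\ell$ of $X^\top v$. By a union bound over blocks, it suffices to prove
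$$
\mathbb E\max_s\pi'_s(X)\le3\cdot2^{-\ell}. \tag{6}
$$

**Step 2: remove adaptivity.** Order the set $\mathcal N$ of Lemma 10, and note that $|\mathcal N|\le2^{M/32}$. The *label* of a run is the first $\Gamma\in\mathcal N$ with $\sum_t\xi_t\xi_t^\top+I\preceq\Gamma$.

For each $(s,\Gamma)$, simulate procedure $s$ from a $\Gamma$-view $G$ using Lemma 11. The simulation *accepts* if it can be completed and its label is $\Gamma$. Let $\alpha_{s,\Gamma}(G)$ be the probability that it accepts. Let $\psi_{s,\Gamma}(X,G)$ be the probability that it accepts and succeeds. Both are taken over $v$ and the private randomness. Every real run has exactly one label, so for every $s$ and $X$,
$$
\sum_\Gamma\mathbb E[\alpha_{s,\Gamma}\mid X]=1,\qquad \sum_\Gamma\mathbb E[\psi_{s,\Gamma}\mid X]=\pi'_s(X). \tag{7}
$$

**Step 3: bound a high moment.** Fix $(s,\Gamma)$ and condition on $G$. For orthonormal vectors $f_i\in E^\perp$, the vectors $X^\top f_i$ are now independent Gaussians with covariance $(I+\Gamma)^{-1}$.

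Put $r=\lceil M/4\rceil$. Run $r$ simulations from the same $G$, with independent inputs $v^1,\dots,v^r$ and independent private randomness. The probability that all accept and succeed is $\mathbb E[\psi_{s,\Gamma}^r\mid G]$.

Condition further on the first $i-1$ simulations and on $X^\top v^1,\dots,X^\top v^{i-1}$. This determines whether they succeeded. Let $\lambda_i$ be the distance from $v^i$ to $E+\operatorname{span}(v^1,\dots,v^{i-1})$, a space of dimension at most $M/2$. By (F2), $\lambda_i<1/2$ has probability at most $2^{-M/16}$.

Simulation $i$ sees $X$ only through $G$. Given that simulation, $X^\top v^i$ is therefore Gaussian with covariance $\lambda_i^2(I+\Gamma)^{-1}$. The arithmetic–geometric mean inequality gives $\det(I+\Gamma)\le C^\ell$. If $\lambda_i\ge1/2$, this Gaussian thus has density at most $C^\ell$. A ball of radius $3\rho\sqrt\ell$ in $\mathbb R^\ell$ has volume at most $(C\rho)^\ell$. For a small universal $\rho$, the list then succeeds with probability at most
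$$
2^\ell(C\rho)^\ell\le2^{-17\ell}.
$$
Multiplying the conditional probabilities gives
$$
\mathbb E[\psi_{s,\Gamma}^r\mid G]\le\big(2^{-17\ell}\alpha_{s,\Gamma}+2^{-M/16}\big)^r. \tag{8}
$$

**Step 4: take a union bound over memory states.** Call $(s,\Gamma)$ *exceptional* for $(X,G)$ if
$$
\psi_{s,\Gamma}>2^{16\ell}\big(2^{-17\ell}\alpha_{s,\Gamma}+2^{-M/16}\big).
$$
By (8) and Markov's inequality, this has probability at most $2^{-16\ell r}\le2^{-4M\ell}$. Bound $\psi_{s,\Gamma}$ by $1$ in the exceptional case and by the displayed threshold otherwise. Then (7) yields
$$
\mathbb E\max_s\pi'_s(X)\le2^{-\ell}+2^{16\ell}|\mathcal N|2^{-M/16}+2^{3M\ell}|\mathcal N|2^{-4M\ell}.
$$
Since $|\mathcal N|\le2^{M/32}$ and $M\ge1024\ell$, each term is at most $2^{-\ell}$. This proves (6). ∎

*Proof of Lemma 10.* All eigenvalues of $\Sigma$ after the largest $\kappa$ are at most $1$. Thus $\Sigma\preceq I+UU^\top$ for some $U\in\mathbb R^{\ell\times\kappa}$ with $\|U\|_F^2\le\kappa$.

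Round the entries of $U$ to adjacent multiples of $\ell^{-1/2}$, independently and without bias. By (F3), some outcome $V$ has $\|U-V\|_{\rm op}\le C_1$ for a universal $C_1$. Also $\|V\|_F\le2\sqrt\kappa$. Hence
$$
\Sigma+I\preceq\Gamma_V:=2VV^\top+(2C_1^2+2)I,\qquad \operatorname{tr}\Gamma_V\le C\ell .
$$
The integer matrix $\sqrt\ell\,V$ has $D=\kappa\ell$ entries, whose absolute values sum to at most $2D$. There are at most $2^D\binom{3D}{D}\le2^{4D}$ such matrices. ∎

*Proof of Lemma 11.* Answer a measurement $\xi$ by
$$
y=G\Gamma^{-1}\xi+(1-\xi^\top\Gamma^{-1}\xi)^{1/2}\zeta',
$$
where $\zeta'$ is a fresh standard Gaussian vector. Given $X$, the noise $\zeta=y-X\xi$ is standard Gaussian. Row $i$ of $H$ has covariance $\xi$ with $\zeta_i$. So $H-\zeta\xi^\top$ is independent of $\zeta$ and has independent $N(0,\Gamma-\xi\xi^\top)$ rows.

Given $X$ and $y$, the matrix $G-y\xi^\top$ is therefore a $(\Gamma-\xi\xi^\top)$-view. The claim follows by induction. ∎

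## C Proof of Lemma 8

**The weights.** Write $\theta_i=\theta(t_i)$ and $\Pi_i=\prod_{l<i}(1-\theta_l)$. The weights are nonnegative and sum to at most $1$. A nonnegative function $f$ on $\mathbb R$ satisfies $(f')^2\le2\|f''\|_\infty f$. Applying this to $\theta$ and $1-\theta$ gives $(\theta')^2\le C\theta(1-\theta)$. Differentiating the products, we obtain
$$
\sum_j|\partial_i\omega_j|\le2|\theta_i'|\Pi_i\le\min\{4,C\sqrt{\omega_i}\},\qquad \sum_j|\partial_i^2\omega_j|\le C,
$$
$$
\sum_j|\partial_i\partial_l\omega_j|\le2|\theta_i'\theta_l'|\prod_{s<l,\,s\ne i}(1-\theta_s)\le C\sqrt{\omega_i\omega_l}\qquad(i<l).
$$
By Cauchy–Schwarz, every unit direction $\xi\in\mathbb R^K$ satisfies
$$
\sum_j\big(|\partial_\xi\omega_j|+|\partial_\xi^2\omega_j|\big)\le C. \tag{9}
$$

**(a)** Since $g$ is affine in $y$, we have $F(w,p)=g(w,p,n^{-1/2}Ap)$. The bracket in $\Phi$ becomes
$$
q_j=\beta(p)\langle u_j,p\rangle+\eta\gamma_j(p)\phi(t_j).
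$$
It satisfies $|q_j|\le45$ and has bounded gradient and Hessian. By (9), the sum $\sum_j\omega_jq_j$ has bounded value, gradient and Hessian.

On $\|w\|\le4R$, the value, gradient and Hessian of $\Phi(t,p,n^{-1/2}Ap)$ are thus $O(R^2)$, $O(R)$ and $O(1)$. The first two derivatives of the cutoff are $O(R^{-1})$ and $O(R^{-2})$, so the product obeys the same bounds everywhere. The other two terms of (4) are nonnegative and have bounded Hessians. As $F(0)=0$ and $R^2=64K$, part (a) follows.

**(b)** If $\|w\|\ge2R$, then $\Psi'=C_*R$. For large $C_*$ this exceeds the gradient norm of the product by at least $1$.

Now suppose $\|w\|<2R$ and $t_K<2$. Then $F=\Psi(\|w\|)+f(t,p)$, where
$$
f=\tfrac12\|p\|^2-181\sum_i\Lambda(t_i)-\sum_j\omega_jq_j .
$$
The quantity $\sum_jq_j\partial_i\omega_j$ vanishes unless $2<t_i<3$, and its absolute value is at most $180$. It follows that $\partial_{t_i}f\le0$ everywhere, that $\partial_{t_i}f=0$ when $t_i\ge4$, and that $\partial_{t_i}f\le-1$ when $t_i\in(-\infty,-2]\cup[2,3]$.

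We claim that $\|\nabla f\|\ge\eta$. We may assume no $t_i$ lies in the last set. Let $j$ be the first index with $t_j<2$. Then $|t_j|<2$, and locally $\omega_j=1$ while the other weights vanish. There are three cases.

- If $\|p-u_j\|\le\rho/2$, then $\partial_{t_j}f\le-\eta$.
- If $\|p-u_j\|>\rho/2$ and $\|p\|\le11$, then $\|\nabla_pf\|\ge\rho/2-8\eta/\rho=\rho/4$.
- If $\|p\|>11$, then $\gamma_j$ vanishes locally and $\|\nabla(\beta\langle u_j,p\rangle)\|\le10$, so $\|\nabla_pf\|\ge1$.

This proves the claim.

Put $\lambda=\Psi'(\|w\|)/\|w\|\ge0$, with $\lambda=0$ for $\|w\|\le R$. The claim gives $\|\nabla F\|\ge\eta-\lambda\|w\|$, which settles the case $\|w\|\le R$. Otherwise let $w'=w-\sum_{i:\,0<t_i<4}t_ia_i$. Then $\|w'\|^2\ge\|w\|^2-16K\ge\|w\|^2/4$. The signs above give
$$
\langle\nabla_wF,w'\rangle=\sum_{i:\,t_i\le0}t_i\,\partial_{t_i}f+\lambda\|w'\|^2\ge\lambda\|w'\|^2 .
$$
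Thus $\|\nabla F\|\ge\lambda\|w\|/2$. The two lower bounds together give $3\|\nabla F\|\ge\eta$.

**(c)** The bound on $\nabla\Xi_\zeta$ follows from (9), because $\beta$ is supported on $\|p\|\le22$. We have $g(h(\cdot;Z))=F-\nu\Xi_\zeta$ with $\zeta_j=n^{-1/2}Z^\top v_j$. By (F3) and $K\le n$, $\mathbb E\max_j\|\zeta_j\|^2\le C$. This bounds the first expectation in Assumption 2.

For the second, $\nabla_yg$ does not depend on $Z$ and has norm at most $1$. Hence $\mathbb E\|D_z^\top e\|^2\le\nu^2$. ∎

## D Advantage of storing the whole Jacobian

*Proof of Theorem 7(ii).* Let $\delta$ be a small universal constant. A pass at $\sqrt n$ times a coordinate vector in the $p$ block returns one column of $A$ with noise $N(0,\nu^2I)$. For each column in turn, make $\lceil\nu^2/\delta^2\rceil$ such passes. Round each answer to adjacent multiples of $\delta$ at random and without bias, average the results, and round the average in the same way. This takes $O(d\sigma^2/\epsilon^2)$ passes and produces a matrix $\hat A$.

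The entries of $\hat A-A$ are independent and centered, with subgaussian norm $O(\delta)$. Put $\hat u_j=n^{-1/2}\hat A^\top v_j$. By (F3), regularity and Markov's inequality, the following hold together with probability at least $1/2$:

- $\max_j\|\hat u_j-u_j\|\le C\delta$;
- $\|\hat A\|_F\le C\sqrt{Mn}$, so the integer matrix $\hat A/\delta$ takes $O(md)$ bits in signed unary notation;
- the running sums for the current column always fit in $O(m\log(m\sigma/\epsilon))$ bits.

The algorithm stops if it runs out of space.

One loss call now gives the gradient of $g(w,p,n^{-1/2}\hat Ap)=F-\Xi_{\hat u-u}$, with no forward pass. After rescaling, Lemma 8(c) shows that it is within $\epsilon/16$ of $\nabla F$ everywhere, provided $\delta$ is small. Rounding to a grid of mesh $\epsilon/(16\sqrt d)$ gives a vector $\hat g$ with $\|\hat g-\nabla F\|\le\epsilon/8$.

Starting from $0$, repeat $x\leftarrow x-\hat g/L$ until $\|\hat g\|\le7\epsilon/8$. The final point is $\epsilon$-stationary. Before that, $\|\nabla F\|\ge3\epsilon/4$, so each step decreases $F$ by at least
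$$
\frac{\|\nabla F\|^2-\|\hat g-\nabla F\|^2}{2L}\ge\frac{\epsilon^2}{4L}.
$$
There are therefore at most $4T+1=O(d)$ loss calls. The iterates satisfy $\|\nabla F\|^2\le2L\Delta$, so their grid coordinates are polynomially bounded in $d$ and take $O(d\log d)$ bits. ∎
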